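\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbb{E}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{What is Computation Worth to a Persuader?\\ An Equilibrium Bound for Independent Facts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Choosing which true facts to show a receiver is NP-Hard, which suggests that persuaders with more computing power will hold a lasting advantage. That result concerns a receiver who takes reports at face value. This paper bounds the advantage when the receiver reasons about selection and the facts are statistically independent. The sender is strategic with probability $\kappa$. Otherwise he is sincere and omits each fact independently with probability at least $\delta$. In every equilibrium, testing the receiver's response to full disclosure and to $(3/(\kappa\eps))^{19/\delta}$ random reports brings a sender within $\eps$ of the expected belief that unlimited computation could induce. The bound depends on neither the number of facts nor the claim at issue. Polynomial dependence on $1/\kappa$ is unavoidable under the randomized exponential time hypothesis. If the facts have no rare values, any acceptance rule, rational or not, gains a similar property once it is amended by a checklist on boundedly many facts. The proofs rest on a removal lemma with polynomial bounds, which improves the tower-type bound of Friedgut and Regev in the case of the disjointness graph on the biased cube.
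\end{abstract}

\section{Introduction}

A persuader need not lie in order to mislead. Given enough true facts, he can often assemble a selection that points wherever he likes. The number of selections is exponential in the number of facts, so one might expect the best of them to be reserved for whoever can search the hardest. This is one basis for the worry that artificial intelligence will persuade in ways that people cannot match.

\citet{wojtowicz} gave the worry a formal footing. He defined \emph{informational persuasion} as the problem of finding a subset of the facts that lifts a Bayesian's belief above a threshold, showed that it is NP-Complete \citep[see also][]{grastien}, and proposed using complexity theory to describe the production function of persuasion. Related hardness results are known for selecting the features that explain a classifier's output \citep{waldchen,kozachinskiy} and for designing disclosure policies \citep{hoefer,guo}.

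Worst-case hardness leaves three questions about that production function open: (1) how much belief does additional computation buy when the facts are drawn from the prior and the receiver knows that she may be the target of persuasion; (2) which feature of the environment sets the price; and (3) can a receiver who is not fully rational make computation useless to her persuader?

This paper answers all three for independent facts, in a model where some senders omit facts innocently. In equilibrium, unlimited computation buys almost nothing beyond a bounded number of random tries. The price is set by the receiver's trust, and the number of facts plays no role. Finally, if no fact has rare values, any receiver can reach a similar position by checking a bounded number of facts.

The model has familiar ingredients. When every omission is suspect, disclosure unravels completely \citep{grossman,milgrom}. Innocent explanations for silence restore the scope for persuasion \citep{dye,dziuda}, and senders with large datasets then imitate the data of more favorable states \citep{gao}. On the algorithmic side, \citet{etesami} efficiently move a random point of a product space into any large set, but they may alter coordinates, which here would amount to lying. The closest mathematical work is that of \citet{fr}. They prove that a set spanning few edges of a suitable product graph becomes independent after few vertices are deleted. Their regularity-style argument gives tower-type bounds. We prove a polynomial bound, by a different method, for the graph that joins a set of facts to its subsets. We know of no earlier polynomial bound.

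\section{Equilibrium Persuasion}

\begin{center}
\parbox{.6\textwidth}{``But a lie which is part a truth is a harder matter to fight.''\\[.5em]
\hspace*{\fill}---Alfred Tennyson, \emph{The Grandmother}}
\end{center}

We study selective disclosure to a receiver who does not know whether the selection was deliberate. Let $X_1,\dots,X_N$ be independent random variables on a probability space $(\Omega,\mathcal G,\pi)$. Each takes finitely many values, all with positive probability. A \emph{fact} is a statement ``$X_i=a$.'' A \emph{state} $x$ is a realization of $X=(X_1,\dots,X_N)$, identified with its set of $N$ true facts. A \emph{report} is a subset $y\subseteq x$ of some state, and we write $y_i=*$ if it omits fact $i$. The focal event $E\in\mathcal G$ is arbitrary, and $v(x)=\pi(E\mid X=x)$. Thus the facts are independent of one another, but their bearing on $E$ can be as intricate as one likes.

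\begin{definition}[\textbf{Equilibrium Persuasion}]\label{def:eq}
Let $\kappa,\delta\in(0,1)$. The sender observes $X$. With probability $1-\kappa$ he is \emph{sincere} and mentions each true fact ``$X_i=a$'' independently with probability $q_i(a)\in(0,1-\delta]$. With probability $\kappa$ he is \emph{strategic} and sends $y\subseteq x$ with probability $\sigma(y\mid x)$. His type and coin tosses are independent of $(X,E)$. An \emph{equilibrium} is a pair $(\sigma,b)$ such that $b(y)$ is the conditional probability of $E$ given that $y$ is sent, and $\sigma(\cdot\mid x)$ is supported on reports attaining
\[
b^*(x)=\max_{y\subseteq x}b(y).
\]
\end{definition}

Every report has positive probability, so $b$ is continuous in $\sigma$, and an equilibrium exists by Kakutani's theorem. The strategic sender of the definition faces no computational limit. In the boundary case $\kappa=0$, with constant mention probabilities, $b(y)$ is the face-value posterior, and maximizing it is Wojtowicz's problem.

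We count the cost of persuasion in \emph{tests}, that is, evaluations of $b$. One may think of a test as trying a draft on a mock jury. We compare the unlimited sender with one who understands nothing about $E$.

\begin{definition}[\textbf{Random Search}]
In state $x$, \emph{random search with $T$ tries} draws $T$ independent sincere reports, tests them along with the complete report $x$, and sends the one that induces the highest belief. The \emph{shortfall} of a sender whose report is $R$ is $\E[b^*(X)-b(R)]$.
\end{definition}

Our main result, Theorem~\ref{thm:main}, is that random search has a small shortfall after a number of tries that does not depend on $N$ or $E$. The argument has two parts. The first is economic. A report can deceive a rational receiver only if sincere senders also use it, so deceptive reports, taken across all states, must resemble sincere ones.

This alone does not make them easy to find. The resemblance concerns only what the receiver sees. It appears to allow each state to contain a single deceptive report, which random search would draw with exponentially small probability. The second part of the argument rules this out. If many states can be matched to persuasive reports that collectively look sincere, then a polynomially related share of \emph{all} sincere reports from those states are persuasive.

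\section{Formal Results}

Let $Y$ be the sincere report, $P$ the joint law of $(X,Y)$, and $h$ the law of $Y$. We also write $\pi$ for the law of $X$. Relative entropy is denoted by $D(\cdot\|\cdot)$, and logarithms are natural.

\begin{theorem}\label{thm:main}
In the model of Definition~\ref{def:eq}, let $\eps\in(0,1)$ and
\[
T\ge\Big(\frac{3}{\kappa\eps}\Big)^{19/\delta}.
\]
In every equilibrium, random search with $T$ tries has shortfall at most $\eps$.
\end{theorem}

The proof uses two lemmas. They concern only $P$, and both remain valid if some $q_i(a)$ are zero. Call $x$ and $y$ \emph{compatible} if $P(x,y)>0$. When all $q_i(a)$ are positive, this just means $y\subseteq x$.

\begin{lemma}\label{lem:entropy}
Let $\gamma$ be a law on compatible pairs, with marginals $\gamma_X$ and $\gamma_Y$. Put $k_1=D(\gamma_X\|\pi)$ and $k_2=D(\gamma_Y\|h)$. Some law $\gamma^*$ with the same marginals satisfies
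\[
D(\gamma^*\|P)\le k_1+\frac4\delta\,(k_1+k_2).
\]
\end{lemma}

\begin{proof}
By compactness, we may assume that $\gamma$ minimizes $S=D(\gamma\|P)$ among laws on compatible pairs with the given marginals. We construct a competitor and compare the two.

\medskip\noindent\textbf{An intermediate report:} Given $(X,Y)$, form $W$ by adding each omitted fact to $Y$ independently with probability $1/2$. This extends both $P$ and $\gamma$ to triples $(X,W,Y)$. If $W_i\ne *$ then $X_i=W_i$, and if $W_i=*$ then $Y_i=*$. Hence $P(x,w,y)=P(x,w)P(y\mid w)$.\footnote{Variables that break dependence in this way are standard in parallel repetition and communication complexity \citep{raz,bjks}.} Define
\[
\gamma'(x,w,y)=\gamma(x,w)\,\gamma(y\mid w).
\]
This law vanishes wherever $P$ does, and it has the same $X$ and $Y$ marginals as $\gamma$. Minimality, data processing, and the chain rule give
\begin{equation}\label{eq:glue}
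S\le D(\gamma'_{XWY}\|P_{XWY})
=D(\gamma_{XW}\|P_{XW})+D(\gamma_{WY}\|P_{WY})-D(\gamma_W\|P_W).
\end{equation}

\medskip\noindent\textbf{Tensorization:} We recall a standard fact \citep[cf.][]{ag}. Suppose that channels $K_i$ and input laws $\mu_i$ satisfy $D(K_i\nu\|K_i\mu_i)\le\rho\,D(\nu\|\mu_i)$ for every law $\nu$. Then the product channel satisfies the same inequality relative to $\prod_i\mu_i$. To see this, expand the divergence of the outputs by the chain rule. By convexity, the $i$th term can only increase if we condition on the earlier inputs in place of the earlier outputs. Apply the hypothesis to each term, and sum by the chain rule for the inputs. Note that the hypothesis holds for every $\rho>0$ if $\mu_i$ is a point mass.

\medskip\noindent\textbf{Conditioning on the report:} Given $Y=y$, the coordinates of $X$ are independent under $P$. The mentioned ones are constant. Each omitted one is revealed by $W$ with probability $1/2$, which multiplies its divergence by exactly $1/2$. Tensorizing and averaging over $y\sim\gamma_Y$,
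\begin{equation}\label{eq:report}
D(\gamma_{WY}\|P_{WY})\le k_2+\tfrac12(S-k_2).
\end{equation}

\medskip\noindent\textbf{Conditioning on the state:} Given $X=x$, the reports $Y$ and $W$ are determined by their omission indicators. Under $P$, those of $Y$ are independent bits, each with some mean $r\ge\delta$. Those of $W$ are obtained by keeping each $1$ with probability $1/2$. The case $r=1$ is a point mass, so suppose that $r<1$. Write $d$ for the divergence between Bernoulli laws. For $s\in[0,1]$, Taylor's formula gives
\[
d(s\|r)=\int\omega(t)\,dt,\qquad
d\big(\tfrac s2\big\|\tfrac r2\big)=\int\frac{1-t}{2-t}\,\omega(t)\,dt,\qquad
\omega(t)=\frac{|s-t|}{t(1-t)},
\]
where both integrals run over the interval between $s$ and $r$. We have $\frac{1-t}{2-t}\le\frac12-\frac t4$. Moreover, for $s\neq r$, the $\omega$-weighted mean of $t$ is at least $r/2$. This is clear if $s>r$. If $s<r$, it holds because $\omega(t)=(1-s/t)/(1-t)$ is nondecreasing on the interval. Therefore
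\[
d\big(\tfrac s2\big\|\tfrac r2\big)\le\big(\tfrac12-\tfrac\delta8\big)\,d(s\|r).
\]
Tensorizing and averaging over $x\sim\gamma_X$,
\begin{equation}\label{eq:state}
D(\gamma_{XW}\|P_{XW})\le k_1+\big(\tfrac12-\tfrac\delta8\big)(S-k_1).
\end{equation}

Substitute \eqref{eq:report} and \eqref{eq:state} into \eqref{eq:glue} and drop the last term. The result is $\frac\delta8(S-k_1)\le\frac12(k_1+k_2)$, as required.
\end{proof}

\begin{lemma}[\textbf{Polynomial Removal}]\label{lem:removal}
Let $B$ be a set of states and $A$ a set of reports with $P(B\times A)\le\tau$. There are $B_0\subseteq B$ and $A_0\subseteq A$ with
\[
\pi(B_0)+h(A_0)\le\tau^{\delta/9}
\]
such that no state in $B\setminus B_0$ is compatible with a report in $A\setminus A_0$.
\end{lemma}

\begin{proof}
Let $M$ be the least value of $\pi(B_0)+h(A_0)$ over deletions that leave no compatible pair. Then $M\le1$, and we may assume that $M>0$. Join a source to each $x\in B$ with capacity $\pi(x)$, each such $x$ to its compatible reports in $A$ with infinite capacity, and each $y\in A$ to a sink with capacity $h(y)$. The minimum cut is $M$, so there is a flow of value $M$.

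Dividing the flow by $M$ gives a law $\gamma$ on compatible pairs in $B\times A$ with $\gamma_X\le\pi/M$ and $\gamma_Y\le h/M$. Hence $k_1,k_2\le\log(1/M)$. The law $\gamma^*$ of Lemma~\ref{lem:entropy} has the same marginals, so it too is supported on $B\times A$. It follows that
\[
\log\frac1{P(B\times A)}\le D(\gamma^*\|P)\le\Big(1+\frac8\delta\Big)\log\frac1M\le\frac9\delta\log\frac1M .
\]
Thus $M\le\tau^{\delta/9}$.
\end{proof}

To compare this with \citet{fr}, let each $X_i$ be a bit with mean $p<1/2$, and take $q_i(1)=0$ and $q_i(0)=p/(1-p)$. The set of ones and the set of mentioned indices then form the standard random pair of disjoint $p$-biased sets. If two families contain such a pair with probability at most $\tau$, Lemma~\ref{lem:removal} makes them cross-intersecting by deleting total $p$-biased measure at most $\tau^{(1-2p)/(9-9p)}$. The lemma does not cover all the product graphs that they treat.

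\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound how often a report can deceive, and then apply Lemma~\ref{lem:removal} at each level of belief.

\medskip\noindent\textbf{Deception needs sincere company:} Let $c(y)=\Pr(E\mid Y=y)$ be the belief of a receiver who is sure that the sender is sincere. Bayes' rule for $b(y)$ rearranges to
\begin{equation}\label{eq:balance}
\kappa\sum_x\pi(x)\,\sigma(y\mid x)\,\big(b(y)-v(x)\big)=(1-\kappa)\,h(y)\,\big(c(y)-b(y)\big).
\end{equation}
A complete report identifies the state, so $b(x)=v(x)$. Hence $b(y)=b^*(x)\ge v(x)$ whenever $\sigma(y\mid x)>0$. Every term on the left of \eqref{eq:balance} is therefore nonnegative, while the right side is at most $h(y)$.

\medskip\noindent\textbf{Few states are hard:} Put $\xi=\eps/3$ and $\tau=(\kappa\xi^2)^{9/\delta}$. Fix $p\in[0,1]$, and let
\[
A=\{y:b(y)\ge p\},\qquad
B=\{x: v(x)+\xi\le p\le b^*(x)\text{ and }P(Y\in A\mid X=x)\le\tau\}.
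\]
Then $P(B\times A)\le\tau$. Take $A_0$ and $B_0$ from Lemma~\ref{lem:removal}. In a state $x\in B\setminus B_0$, every report $y$ used by the strategic sender lies in $A$ and is compatible with $x$, so it lies in $A_0$. It also satisfies $b(y)-v(x)\ge\xi$. Summing \eqref{eq:balance} over $A_0$ gives $\kappa\xi\,\pi(B\setminus B_0)\le h(A_0)$. Consequently,
\[
\pi(B)\le\frac{\pi(B_0)+h(A_0)}{\kappa\xi}\le\frac{\tau^{\delta/9}}{\kappa\xi}=\xi .
\]

\medskip\noindent\textbf{The shortfall:} Let $R$ be the output of random search. Our assumption on $T$ gives $\tau T\ge1/\xi$, so $(1-\tau)^T\le\xi$. Separating the cases $X\in B$ and $X\notin B$, we obtain, for every $p$,
\[
\Pr\big(v(X)+\xi\le p\le b^*(X)\text{ and }b(R)<p\big)\le2\xi .
\]
Since $b(R)\ge v(X)$,
\[
b^*(X)-b(R)\le\xi+\int_0^1\1\{v(X)+\xi\le p\le b^*(X),\ b(R)<p\}\,dp .
\]
Taking expectations bounds the shortfall by $3\xi=\eps$.
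\end{proof}

If tests are accurate only to within $\eps'$, the shortfall increases by at most $2\eps'$. The next result shows that the bound has the right form. The dependence on $1/\kappa$ cannot be made subpolynomial by any algorithm, and the exponent for random search must be of order $1/\delta$. The randomized exponential time hypothesis states that, for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT on $m$ variables in time $O(2^{c_0m})$ \citep[cf.][]{ip}.

\begin{theorem}\label{thm:lower}
Let the facts be fair coins, each mentioned by the sincere sender with probability $q=1-\delta$.
\begin{enumerate}
\item[(a)] Assume the randomized exponential time hypothesis, and let $\delta=1/2$. Consider randomized senders who receive $x$, $\kappa$, a circuit of size $\ell\ge N$ deciding $E$ from $X$, and tests whose answers may err arbitrarily within a fixed positive tolerance. For some $c_1>0$, no such sender running in time $\kappa^{-c_1}\mathrm{poly}(\ell)$ always has shortfall at most $1/2$.
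\item[(b)] Let $\delta\le1/2$ and $\kappa=1/100$, and let $E$ be the event that most coins are heads. For each $T$ and all sufficiently large odd $N$, random search with $T$ tries has shortfall at least $T^{-\delta/(1-\delta)-o(1)}$ in every equilibrium, where $o(1)\to0$ as $T\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $c(y)$ is the probability that a uniformly random completion of $y$ lies in $E$. Equation~\eqref{eq:balance} shows that $b\le c$.

\medskip\noindent\textbf{Part (a):} There is a binary code for $m$-bit messages, of length $N=O(m)$, whose polynomial-time decoder recovers each message with probability $1-o(1)$ when bits are flipped independently with probability $1/4$ \citep{forney}. Given a 3-CNF formula on $m$ variables, let $E$ be the event that $X$ decodes to a satisfying assignment. Set $\kappa=4^{-N}$ and fix any equilibrium.

The strategic sender sends $y$ with probability at most $\pi(X\supseteq y)=2^Nh(y)$. By \eqref{eq:balance}, $c(y)-b(y)\le2^N\kappa/(1-\kappa)=o(1)$, uniformly in $y$. We can therefore answer a test by sampling $N^2$ completions. By Hoeffding's inequality, $2^{O(N)}$ such answers are all within tolerance with probability $1-o(1)$.

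Suppose that the formula has a satisfying assignment $z$. Consider reporting exactly those facts that agree with the codeword of $z$. For uniform $X$, a random completion of this report is that codeword with each bit flipped independently with probability $1/4$. Hence $\E\,b^*(X)=1-o(1)$. A sender with shortfall at most $1/2$ must then produce a report $R$ with $\E\,c(R)\ge1/2-o(1)$.

Run this sender on a uniform $X$, complete $R$ at random, and decode. This finds a satisfying assignment with probability at least $1/2-o(1)$ in time $4^{c_1N}\mathrm{poly}(m)$. For small enough $c_1$, that contradicts the hypothesis.

\medskip\noindent\textbf{Part (b):} Code the coins as $\pm1$, and let $\Phi$ be the distribution function of a standard normal variable $Z$. As $N\to\infty$, $c(Y)$ converges in law to $\Phi(Z\sqrt{q/\delta})$. Since $q\ge\delta$, this limit exceeds $5/6$ with probability at least $1/6$. Summing \eqref{eq:balance} over all reports gives $\E[c(Y)-b(Y)]\le1/99$. By Markov's inequality,
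\[
\liminf_{N\to\infty}\,h(b\ge2/3)\ge\tfrac16-\tfrac6{99}>\tfrac1{10}.
\]

Define $t>0$ by $e^{qt^2/(2\delta)}=2T$, and let $B$ be the set of states with sum at most $-t\sqrt N$. Given a uniform state in $B$, draw the numbers of heads and tails in an independent sincere report, and reveal uniformly chosen heads and tails in those numbers. This is feasible with probability $1-o(1)$, because the numbers required are close to $qN/2$ and those available are close to $N/2$. By permutation symmetry, the resulting report has law within $o(1)$ of $h$ in total variation. Thus, for large $N$, at least a tenth of the states in $B$ have $b^*\ge2/3$.

In a state of $B$, the sum of a sincere report has mean at most $-qt\sqrt N$ and variance $q\delta N$. By the Berry--Esseen theorem, it is positive with probability at most $\Phi(-t\sqrt{q/\delta})+o(1)\le1/(2T)$. A report whose sum is not positive has $b\le c\le1/2$. So random search obtains at most $1/2$ with probability at least $1/2$, and its shortfall is at least $\frac1{10}\cdot\frac12\cdot\frac16\,\pi(B)$. Finally, $\pi(B)\to\Phi(-t)=T^{-\delta/q-o(1)}$.
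\end{proof}

We turn to receivers who need not be in equilibrium. Describe such a receiver by the set $A$ of reports that convince her. For informational persuasion with threshold $p$, this is the set of reports whose face-value posterior is at least $p$. A \emph{checklist} on $J\subseteq\{1,\dots,N\}$ is a set $L$ of reports such that membership depends only on the coordinates in $J$ and is preserved by adding facts. A receiver who adopts it accepts only the reports in $A\cap L$.

\begin{theorem}\label{thm:check}
Let the facts and sincere reports be as in Definition~\ref{def:eq}, and suppose that every value of every $X_i$ has probability at least $\alpha$. There is a constant $C=C(\alpha,\delta)$ such that, for every set of reports $A$ and every $\eps\in(0,1)$, some checklist $L$ on at most $(2/\eps)^C$ facts has the following properties.
\begin{enumerate}
\item[(i)] It rarely affects sincere senders: $h(A\setminus L)\le\eps$.
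\item[(ii)] If $T\ge(4/\eps)^{19/\delta}$, the probability that $X$ contains a report in $A\cap L$, yet none of $T$ sincere reports drawn from $X$ lies in $A\cap L$, is at most $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\eta=\eps^2/4$ and $\tau=(\eta/3)^{9/\delta}$. We prove the following claim and then iterate it:
\begin{quote}
If $P(B\times A)\le\tau$, there is a checklist $L$ on $(2/\eps)^{O(1)}$ facts with $h(A\setminus L)\le\eta$ and $\pi(B\cap L)\le\eta$.
\end{quote}
Implied constants depend only on $\alpha$ and $\delta$. The first two steps adapt the junta arguments of \citet{friedgut} and \citet{df}; see also \citet{dfr}.

\medskip\noindent\textbf{A separator with small total influence:} Lemma~\ref{lem:removal} deletes mass at most $\eta/3$ and leaves sets $A'\subseteq A$ and $B'\subseteq B$ with no compatible pair. Let $u$ be the indicator that a report contains a member of $A'$. Form $W$ by adding each omitted fact to $Y$ independently with probability $s$. Then $u(W)=1$ whenever $Y\in A'$, and $u(W)=0$ whenever $X\in B'$.

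Let $I_i$ be the probability, over the other coordinates of $W$, that $u$ is nonconstant in coordinate $i$. On that event $u=0$ if $W_i=*$, and $u=1$ for some value of $W_i$. Differentiating one coordinate at a time gives $\frac{d}{ds}\E\,u(W)\ge\alpha\delta\sum_iI_i$. We can therefore fix $s\in[1/3,2/3]$ with $\sum_iI_i\le3/(\alpha\delta)$. Every outcome of $W_i$ then has probability at least $\lambda=\alpha\delta/3$.

\medskip\noindent\textbf{Reduction to few facts:} Let $\phi$ be a function of $W_i$, shifted so that $\phi(*)=0$. Then $\Var\phi(W_i)\le\E\,\phi(X_i)^2$. Given $X_i$, the probability that $W_i=*$ lies in $[\delta/3,2/3]$. Given $Y_i=*$, it is $1-s$. It follows that
\[
\E\Var(\phi(W_i)\mid X_i)\ge\tfrac\delta9\,\E\,\phi(X_i)^2,\qquad
\E\Var(\phi(W_i)\mid Y_i)\ge s(1-s)\delta\,\E\,\phi(X_i)^2 .
\]
So taking the conditional expectation given $X_i$, or given $Y_i$, multiplies variance by at most $1-\delta/9$.

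Write $u(W)=\sum_Su_S$ for the Efron--Stein decomposition. We use two standard facts.
\begin{itemize}
\item For $Z=X$ or $Z=Y$, the functions $\E[u_S\mid Z]$ are orthogonal, and the variance bound tensorizes to $\|\E[u_S\mid Z]\|_2^2\le(1-\delta/9)^{|S|}\|u_S\|_2^2$ \citep[Section~2]{mossel}.
\item By hypercontractivity, every function $f$ of $W$ satisfies $\sum_{|S|\le k}\|f_S\|_2^2\le(3/\sqrt\lambda)^k\|f\|_{4/3}^2$ \citep[Chapter~10]{odonnell}.
\end{itemize}
The function $f=\sum_{S\ni i}u_S$ is bounded by $1$ in absolute value and vanishes off an event of probability $I_i$, so $\|f\|_{4/3}^2\le I_i^{3/2}$. Let $J=\{i:I_i\ge\theta\}$ and $\bar u=\E[u(W)\mid W_J]$. Summing over $i\notin J$ gives, for both choices of $Z$,
\begin{equation}\label{eq:junta}
\big\|\E[u(W)-\bar u\mid Z]\big\|_2^2\le\Big(\frac3{\sqrt\lambda}\Big)^k\frac{3\sqrt\theta}{\alpha\delta}+\Big(1-\frac\delta9\Big)^k .
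\end{equation}
Put $\beta=\tau/2$. Choose $k=O(\log(2/\eps))$ and then $\theta=(\eps/2)^{O(1)}$ so that the right side is at most $\beta^2\eta/3$. Then $|J|\le3/(\alpha\delta\theta)=(2/\eps)^{O(1)}$.

\medskip\noindent\textbf{A second removal:} Define
\[
A_J=\{y_J:\E[\bar u\mid Y_J=y_J]\ge1-\beta\},\qquad
B_J=\{x_J:\E[\bar u\mid X_J=x_J]\le\beta\}.
\]
By independence, conditioning $\bar u$ on $Z$ is the same as conditioning it on $Z_J$. So \eqref{eq:junta} and Markov's inequality show that the events $\{Y\in A',\,Y_J\notin A_J\}$ and $\{X\in B',\,X_J\notin B_J\}$ each have probability at most $\eta/3$. Also,
\[
P(X_J\in B_J,\,Y_J\in A_J)\le\E\big[\1\{Y_J\in A_J\}(1-\bar u)\big]+\E\big[\1\{X_J\in B_J\}\,\bar u\big]\le2\beta=\tau .
\]
Apply Lemma~\ref{lem:removal} to the facts in $J$ alone. It deletes mass at most $\eta/3$ and leaves sets $A_J'$ and $B_J'$ with no compatible pair. Let $L$ consist of the reports that contain a member of $A_J'$. No state with $x_J\in B_J'$ belongs to $L$. Adding the three errors of $\eta/3$ on each side proves the claim.

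\medskip\noindent\textbf{Iteration:} Call a state \emph{open} if it contains a currently accepted report. Let $B$ be the set of open states in which a sincere report is accepted with probability at most $\tau$. While $\pi(B)>\eps/2$, apply the claim to $B$ and the current accepted set, impose the resulting checklist, and recompute $B$.

A state outside a checklist has no subset inside it. Each round therefore closes states of mass more than $\eps/2-\eta\ge\eps/4$, so there are at most $4/\eps$ rounds. The intersection $L$ of the checklists is a checklist on $(2/\eps)^{O(1)}$ facts, and $h(A\setminus L)\le4\eta/\eps=\eps$. This proves (i). At termination, the event in (ii) has probability at most $\eps/2+(1-\tau)^T\le\eps$.
\end{proof}

\section{Discussion}

With independent facts, near-optimal persuasion can be hard only if the receiver is very trusting or innocent omissions are rare. A trusting receiver can be moved by reports that no sincere sender would be likely to produce, and finding one of these can be as hard as satisfiability. A rational receiver discounts such reports as soon as deceivers rely on them. The deceptive reports that survive are, in most states, numerous enough to be found by chance. For fixed $\delta$ and $\eps$, the cost of persuasion is polynomial in $1/\kappa$, and Wojtowicz's problem sits at the limit $\kappa=0$.

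None of this makes persuasion harmless. The proof of Theorem~\ref{thm:lower}(b) shows that a rational receiver can be led to favor a false claim in a constant fraction of states. What the results bound is the premium on intelligence. Within the model, the scarce input is the ability to test drafts on the audience, which suggests that cheap simulation of receivers may matter more than better search.

The results have limits. The exponents are not optimized and are too large for practical use. A test is counted as one step, although computing equilibrium beliefs may itself be hard. Theorem~\ref{thm:check} shows that a checklist exists, but its proof does not find one efficiently. We also do not know whether a cleverer sender can remove $1/\delta$ from the exponent.

Independence can be relaxed but not dropped. If the law of $X$ is at most $\Lambda$ times some product law, applying Lemma~\ref{lem:removal} to that law proves Theorem~\ref{thm:main} with $\kappa/\Lambda$ in place of $\kappa$. But suppose that the facts are coins whose common bias is equally likely to be $0.4$ or $0.6$, that $E$ is the higher bias, that each coin is mentioned with probability $1/2$, and that $\kappa$ is small. The counting strategy from Theorem~\ref{thm:lower}(b) lets a sender with the lower bias imitate a sincere sender with the higher one, while any fixed number of random tries fails as $N$ grows. That sender still has an easy strategy. Which forms of dependence make computation valuable in equilibrium remains open.

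\end{document}
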